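\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[compress]{cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{definition}{\bf Definition}
\newtheorem{assumption}{\bf Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Proof of the Necessity of Indirect Groves Mechanisms for Quadratic or Continuous Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A leader who delegates a distributed algorithm to self-interested agents needs taxes that make faithful execution their best choice. Tanaka, Farokhi and Langbort state that, when every quadratic cost is admissible, an efficient, single fault tolerant and incentive compatible mechanism must charge indirect Groves taxes. Their argument addresses the case in which the other agents' costs are quadratic. We prove this case by applying one incentive constraint twice, treating suggested actions and deviations together. A telescoping sum of the same constraint then covers arbitrary continuous costs. The offset in the tax is a function of the other agents' actions provided that the actions determine those agents' realized total cost, a necessary condition that the original argument uses tacitly. Two examples show that the statement is false without this condition, and false if discontinuous costs are allowed without restriction.
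\end{abstract}

\section{Introduction}

Suppose that a leader must select a decision $z\in\mathcal{Z}\subseteq\mathbb{R}^{n_z}$ on behalf of $N$ followers. Follower $i$ bears the cost $v_i(z;\theta_i)$, and only he knows his type $\theta_i\in\Theta_i$. The decision is \emph{efficient} if it minimizes the social cost
\begin{equation}
\label{social}
\sum_{i=1}^N v_i(z;\theta_i)
\end{equation}
over $\mathcal{Z}$. To find such a decision, the leader suggests an action to each type of each follower, for example a program to run, and announces a tax rule. A \emph{Groves tax} \cite{groves} charges a follower the total cost of the others, plus an offset that he cannot influence.

For direct mechanisms, where the actions are reports of types, Green and Laffont \cite{green} proved that on a sufficiently rich type space no other tax supports efficient decisions. In an indirect mechanism a follower may also take actions that are suggested to no type. The Groves construction remains sufficient there \cite{parkes}. The main theorem of Tanaka, Farokhi and Langbort \cite[Theorem~2]{tfl} is the converse: if all quadratic costs are admissible, the tax must equal a Groves tax on suggested actions and be at least that large on all other actions.

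Two methods are commonly used for such results. The method of \cite{green}, presented in \cite[Proposition~23.C.5]{mwg} and \cite[Theorem~10.4.3]{slb}, supposes that two reports carry different offsets. It derives one contradiction when they lead to the same decision and another when they do not. The proof in \cite{tfl} follows this plan and adds a third contradiction for unsuggested actions. The method of Holmstr\"om \cite{holmstrom} differentiates along paths in a smoothly connected type space; see \cite{nisan} for a related result on connected type spaces, and \cite{apt} for the real analysis behind derivative-based uniqueness proofs. These results do not address unsuggested actions. Moreover, a type space containing the quadratics need not be connected, and disconnected type spaces can admit other taxes \cite{prasad}.

We prove instead a single inequality: \emph{every suggested action minimizes the tax minus the other followers' cost}. Both halves of the theorem follow at once, because all minimizers of a function give it the same value. Under the hypotheses of \cite{tfl}, our contributions are the following.

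\subsubsection{Quadratic costs}
When the other followers' total cost is quadratic, which includes every case addressed by the argument in \cite{tfl}, the inequality is proved by the single line (\ref{twostep}). The auxiliary type in that line cancels the others' cost up to a small perturbation. This device is due to Green and Laffont \cite{green}, and its quadratic form appears in \cite{tfl}. What we remove is the three-way case analysis and the contradictions.

\subsubsection{Continuous costs}
The statement in \cite{tfl} also allows costs that no admissible type can cancel. For continuous costs we handle these by one telescoping sum. Adding incentive constraints along a chain of types is a known technique \cite{rochet,hmuv}, and the two ends of our chain are standard quadratic penalties \cite{bertsekas}. No result of these works is invoked.

\subsubsection{The scope of the theorem}
Read literally, the statement in \cite{tfl} is false, for two reasons. It makes the offset a function of the others' actions, which is possible only if the actions determine the others' realized total cost (Assumption~\ref{asmp2}). It also places no regularity condition on the nonquadratic costs. We give a counterexample for each point. These are the only respects in which our hypotheses add to the printed ones.

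Section~\ref{secexamples} presents the two counterexamples. Section~\ref{secimd} sets up the model and proves the theorem, and Section~\ref{secdiscussion} concludes.

\section{Motivating Examples}
\label{secexamples}

In both examples $N=2$, $\mathcal{Z}=[-1,1]$, and a type is identified with its cost function. Each follower reports a function. The leader selects the smallest minimizer $z$ of the sum of the reports, and charges each follower the value of the other's report at $z$.

\begin{example}[Hidden constants]
\label{exconst}
Let the types be the quadratic functions. Let the actions be the quadratics that vanish at $0$, and suggest the report $q-q(0)$ to type $q$. The resulting decision is efficient. Against a faithful opponent, a follower's net cost differs from the social cost by a constant, so he cannot gain by deviating.

The offset in the first follower's tax is $-q_2(0)$, where $q_2$ is the second follower's type. The types $q_2\equiv0$ and $q_2\equiv1$ take the same action and give different offsets. Thus the offset is not a function of the second follower's action.
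\end{example}

\begin{example}[A discontinuous cost]
\label{exdisc}
Let $\Theta_1$ consist of the quadratics and the function $u$ with $u(0)=-3$ and $u(z)=0$ for $z\neq0$. Let $\Theta_2$ consist of the quadratics and $-|z|$. The followers are asked to report their types, and the first follower pays a surcharge of $1$ when the reports are $(u,-|z|)$.

Against $-|z|$, only the report $u$ produces the decision $0$, and type $u$ is willing to pay the surcharge for it. The mechanism is efficient and truthful reporting is an equilibrium, as verified in the Appendix. Yet the first follower's offset depends on his own report, so his tax is not a Groves tax.
\end{example}

\section{Indirect Mechanism Design}
\label{secimd}

\subsection{Framework}

We use the model of \cite{tfl}. A \emph{mechanism} $M=(\sigma,\mathcal{S},g)$ consists of an action space $\mathcal{S}=\mathcal{S}_1\times\cdots\times\mathcal{S}_N$, strategy functions $\sigma_i:\Theta_i\to\mathcal{S}_i$, and an outcome function $g$. To each action profile, $g$ assigns a decision $g_\zeta$ and real taxes $g_{\pi_1},\dots,g_{\pi_N}$. We call the actions in $\sigma_i(\Theta_i)$ \emph{suggested}. We write $\Theta=\Theta_1\times\cdots\times\Theta_N$, and the subscript $-i$ omits follower $i$.

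\begin{definition}
The mechanism $M$ is
\begin{itemize}
\item \emph{single fault tolerant} if its outcome is feasible whenever at most one follower deviates; in particular, $g_\zeta(s_i,\sigma_{-i}(\theta_{-i}))\in\mathcal{Z}$ for all $i$, $s_i$ and $\theta_{-i}$;
\item \emph{efficient} if $g_\zeta(\sigma(\theta))$ minimizes (\ref{social}) over $\mathcal{Z}$ for every $\theta\in\Theta$;
\item \emph{incentive compatible} if, for all $i$ and $\theta\in\Theta$, the action $\sigma_i(\theta_i)$ minimizes over $s_i\in\mathcal{S}_i$ the net cost
\[
v_i(g_\zeta(s_i,\sigma_{-i}(\theta_{-i}));\theta_i)+g_{\pi_i}(s_i,\sigma_{-i}(\theta_{-i})).
\]
\end{itemize}
\end{definition}

Let $M$ be single fault tolerant. For fixed $i$ and $\theta_{-i}$, and for an action $s\in\mathcal{S}_i$, define
\begin{align*}
w(\cdot)&=\textstyle\sum_{j\neq i}v_j(\cdot\,;\theta_j),\\
z(s)&=g_\zeta(s,\sigma_{-i}(\theta_{-i}))\in\mathcal{Z},\\
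r(s)&=g_{\pi_i}(s,\sigma_{-i}(\theta_{-i}))-w(z(s)).
\end{align*}
A type $\theta_i$ has the social cost $W=v_i(\cdot\,;\theta_i)+w$, and its net cost from the action $s$ is $W(z(s))+r(s)$. If $a$ is the action suggested to this type, efficiency and incentive compatibility therefore read
\begin{gather}
z(a)\text{ minimizes }W\text{ over }\mathcal{Z},\label{eff}\\
r(a)-r(s)\leq W(z(s))-W(z(a))\quad\forall s\in\mathcal{S}_i.\label{ic}
\end{gather}

\subsection{Indirect Groves mechanism}

In this notation, \cite[Definition~3]{tfl} takes the following form.

\begin{definition}
\label{defgroves}
$M$ is an \emph{indirect Groves mechanism} if for each $i$ there is a function $k_i:\mathcal{S}_{-i}\to\mathbb{R}$ such that, for every $\theta_{-i}$, the number $k=k_i(\sigma_{-i}(\theta_{-i}))$ satisfies
\begin{equation}
\label{grovestax}
r=k\ \text{ on }\sigma_i(\Theta_i),\qquad r\geq k\ \text{ on }\mathcal{S}_i.
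\end{equation}
\end{definition}

We first recall the known direction \cite{parkes}, \cite[Theorem~1]{tfl}. It is not used afterwards.

\begin{theorem}[Sufficiency]
An efficient, single fault tolerant indirect Groves mechanism is incentive compatible.
\end{theorem}
\begin{proof}
The left side of (\ref{ic}) is nonpositive by (\ref{grovestax}), and the right side is nonnegative by (\ref{eff}).
\end{proof}

The converse rests on the richness assumption of \cite{tfl}. A quadratic function means the restriction to $\mathcal{Z}$ of a polynomial of degree at most two.

\begin{assumption}
\label{asmp1}
For each $i$, the family $\{v_i(\cdot\,;\theta_i):\theta_i\in\Theta_i\}$ contains all quadratic functions.
\end{assumption}

The next condition excludes Example~\ref{exconst}. It is needed only to write the offset in terms of actions rather than types.

\begin{assumption}
\label{asmp2}
For each $i$, the realized cost $\sum_{j\neq i}v_j(g_\zeta(\sigma(\theta));\theta_j)$ depends on $\theta$ only through $\sigma(\theta)$.
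\end{assumption}

\begin{theorem}[Necessity]
\label{thmnec}
Let Assumption~\ref{asmp1} hold, and let $M$ be single fault tolerant, efficient and incentive compatible. Fix $i$ and $\theta_{-i}$, and suppose that either
\begin{itemize}
\item[(a)] $w$ is quadratic, or
\item[(b)] $w$ and all costs $v_i(\cdot\,;\theta_i)$, $\theta_i\in\Theta_i$, are continuous on $\mathcal{Z}$.
\end{itemize}
Then (\ref{grovestax}) holds for some number $k$. Under Assumption~\ref{asmp2}, this number depends on $\theta_{-i}$ only through $\sigma_{-i}(\theta_{-i})$. In particular, if Assumption~\ref{asmp2} holds and all costs are continuous, then $M$ is an indirect Groves mechanism.
\end{theorem}

\begin{proof}
Let $a$ be the action suggested to a type with social cost $W$, and let $s\in\mathcal{S}_i$ be any action. We show that $r(a)\leq r(s)$, which gives (\ref{grovestax}) with $k=\min r$. Put $x=z(a)$ and $y=z(s)$.

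\smallskip
\underline{Under (a)}: For $\epsilon>0$, Assumption~\ref{asmp1} provides a type with cost $\epsilon\|z-x\|^2-w(z)$, and hence with social cost $\epsilon\|z-x\|^2$. Its suggested action $b$ has $z(b)=x$ by (\ref{eff}). Applying (\ref{ic}) to the original type and then to the new one, we obtain
\begin{equation}
\label{twostep}
r(a)\leq r(b)\leq r(s)+\epsilon\|y-x\|^2.
\end{equation}
Now let $\epsilon\to0$.

\smallskip
\underline{Under (b)}: Put $h(z)=\|z-y\|^2-\|z-x\|^2$. Take an integer $m\geq1$ and put $L=m^2$. Assumption~\ref{asmp1} provides types with social costs
\[
W_\ell(z)=w(z)+m\|z-x\|^2+\frac{\ell}{m}h(z),\quad \ell=0,\dots,L,
\]
the last of which is $W_L(z)=w(z)+m\|z-y\|^2$. Let $b_\ell$ be their suggested actions, and let $z_\ell=z(b_\ell)$. By (\ref{ic}),
\begin{align*}
r(a)-r(b_0)&\leq W(z_0)-W(x),\\
r(b_\ell)-r(b_{\ell+1})&\leq W_\ell(z_{\ell+1})-W_\ell(z_\ell)\\
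&\leq\big(h(z_\ell)-h(z_{\ell+1})\big)/m\quad(\ell<L),\\
r(b_L)-r(s)&\leq W_L(y)-W_L(z_L)\leq w(y)-w(z_L),
\end{align*}
where the third line holds because $z_{\ell+1}$ minimizes $W_\ell+h/m$. Summing gives
\begin{align}
r(a)-r(s)\leq{}&\big[W(z_0)-W(x)\big]+\big[w(y)-w(z_L)\big]\nonumber\\
&+\big(h(z_0)-h(z_L)\big)/m.\label{sum}
\end{align}
By (\ref{eff}) for the type with zero cost, $w$ has a minimum. The inequality $W_0(z_0)\leq W_0(x)$ then yields
\[
m\|z_0-x\|^2\leq w(x)-\min w.
\]
Hence $z_0\to x$ as $m\to\infty$, and in the same way $z_L\to y$. By continuity, the right side of (\ref{sum}) tends to $0$.

\smallskip
Finally, for any fixed $\theta_i$ we have
\begin{equation}
\label{offset}
k=g_{\pi_i}(\sigma(\theta))-\sum_{j\neq i}v_j(g_\zeta(\sigma(\theta));\theta_j).
\end{equation}
Under Assumption~\ref{asmp2}, this is a function of $\sigma_{-i}(\theta_{-i})$. Take $k_i$ to be this function, extended by zero to the rest of $\mathcal{S}_{-i}$.
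\end{proof}

\begin{remark}
Assumption~\ref{asmp2} excludes no mechanism for which the conclusion is true, since (\ref{offset}) shows that every indirect Groves mechanism satisfies it. It holds, for instance, when the maps $\sigma_j$ are injective, or when faithful followers report their realized costs, as in both algorithms of \cite{tfl}. The proof in \cite[Appendix~A]{tfl} uses it at the outset, when it writes $r$ as a function of the action profile.
\end{remark}

\begin{remark}
That proof takes the other followers' costs to be quadratic in Step~2 of its Case~1, and constant in its Case~2. Both choices fall under (a), which requires no regularity of follower $i$'s own costs. Thus (\ref{twostep}) alone replaces all of its cases. Part (b) treats profiles that the statement in \cite{tfl} includes but its argument does not reach. Example~\ref{exdisc} satisfies both assumptions, so the requirement that (a) or (b) hold cannot simply be deleted.
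\end{remark}

\begin{remark}
In (\ref{twostep}), any function with the unique minimizer $x$ can take the place of $\|z-x\|^2$, as long as the resulting costs are admissible. For a finite set $\mathcal{Z}$ with unrestricted costs, the indicator of $z\neq x$ will do. The same line therefore proves the textbook form of the Green--Laffont theorem.
\end{remark}

\section{Discussion and Conclusions}
\label{secdiscussion}

The equality and the inequality that define an indirect Groves tax say together that suggested actions minimize $r$. When all quadratic costs are admissible, this follows from one auxiliary type if the others' total cost is quadratic, and from a chain of auxiliary types if the costs are continuous. Neither argument uses derivatives, integrals, a topology on the type space, or an earlier uniqueness theorem.

Assumption~\ref{asmp1} is nevertheless restrictive. It lets each follower care about the whole decision, whereas in resource allocation he usually cares only about his own share. Such type spaces lie outside both \cite[Theorem~2]{tfl} and Theorem~\ref{thmnec}, and adapting the chain to them is a natural next step.

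\appendix[Verification of Example~\ref{exdisc}]

Every sum of reports is lower semicontinuous on $[-1,1]$, so it has a smallest minimizer. The mechanism is thus well defined, efficient and single fault tolerant. Assumption~\ref{asmp1} holds by construction, and Assumption~\ref{asmp2} holds because $\sigma$ is the identity.

Without the surcharge, a follower's net cost against a truthful opponent equals the social cost, so truthful reporting is optimal. The surcharge only makes the report $u$ less attractive against $-|z|$. It therefore suffices to check type $u$ against $-|z|$.

The truthful report produces the decision $0$ and the net cost $-3+1=-2$. Any other report is a quadratic $q$. The average of $q(z)-|z|$ over $z=\pm t$ is $q(0)-t+O(t^2)$, which is less than $q(0)$ for small $t>0$. Hence the report $q$ produces a decision $z\neq0$ and the net cost $-|z|\geq-1$. This proves incentive compatibility.

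Against $-|z|$, however, $r(u)=1$ while $r(q)=0$ for every quadratic $q$. All of these actions are suggested, so no number $k$ satisfies (\ref{grovestax}).

\end{document}
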